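# How Much an Oversized Dictionary Can Hurt on Stationary Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Sample complexity bounds for dictionary learning grow with the number of atoms and say nothing about very large dictionaries. We determine how much such a dictionary can lose when the penalty is small. Consider $\ell_1$-penalized dictionary learning from a stationary β-mixing sequence in the Euclidean unit ball, and let $\ell$ be the best population loss attainable with $k$ atoms. Fix $k$, the penalty $\gamma\in(0,1]$ and the mixing rate. We prove that empirical minimizers with any number $K\ge k$ of atoms have expected test loss at most $\Phi(\ell)+o(1)$, uniformly in $K$ and in the dimension. Here $\Phi$ is an explicit curve satisfying $\Phi(\ell)\le\min\{3\ell/2,\ \ell+1/4\}$.

For $5\gamma\le\ell\le1$, we construct finitely dependent sequences, of dimension growing with the sample size, on which every exact minimizer of a suitable size comes within $4\gamma$ of this curve with high probability. On independent data some near-minimizers do the same. The curve and the constants $3/2$ and $1/4$ are therefore optimal as $\gamma\to0$. The worst sizes are intermediate ones: with at least as many atoms as training signals, the excess loss is at most $\gamma+o(1)$.

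**Keywords:**

Dictionary learning; Overfitting; Lower bound; Stationary mixing; β-mixing

## 1. Introduction

Dictionary learning represents each signal by a sparse combination of learned atoms. Given training signals $x_1,\dots,x_n$ in the unit ball $\mathbb B$ of $\mathbb R^d$, one minimizes

$$L_n(D)=\frac1n\sum_{i=1}^n f_D(x_i),\qquad f_D(x)=\min_{\|y\|_1\le M}\big\{\|x-Dy\|^2+\gamma\|y\|_1\big\} \tag{1}$$

over the set $\mathcal D_K$ of $d\times K$ matrices whose columns, the atoms, lie in $\mathbb B$. Throughout, $0<\gamma\le1$ and $0<M\le\infty$. If $M\ge1/\gamma$, the constraint is inactive, and we call this the *penalized case*. For a stationary sequence, the test loss is $L(D)=Ef_D(x_1)$ with $D$ held fixed. We write $L_k^*=\min_{D\in\mathcal D_k}L(D)$.

Redundant dictionaries are widely used in image and signal processing [2], and the right number of atoms is rarely known. Extra atoms always help on the training set. The question is how much they can cost on new signals.

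For independent data, Maurer and Pontil [3] gave dimension-free bounds on $L-L_n$ that are polynomial in $K$. Vainsencher, Mannor and Bruckstein [4] and Gribonval et al. [5] gave bounds of order $\sqrt{dK/n}$, up to logarithms. Guo [1] applied the blocking technique of Yu [6] to β-mixing data and stated a bound of order $(K^2+\sqrt K M)/\sqrt{\mu_n}$, where $\mu_n$ counts the blocks. From the growth of this bound, [1] concludes that too large a dictionary generalizes poorly. (The constraint in [1] is written for the whole code matrix. We use the usual per-signal form. In the penalized case, (1) is problem (2) of [1] divided by $n$.)

An upper bound that becomes vacuous does not show that harm occurs or how large it is. The closest results we know are the following.

- Canas, Poggio and Rosasco [7] gave a two-sample example in which $k$-means gets worse with an extra center.
- Sulam, You and Zhu [8] observed that oversized dictionaries first help and then overfit. Their guarantees also deteriorate with $K$.
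- Bach, Mairal and Ponce [9] showed that with unlimited atoms the penalized problem is solved by copying the training signals.

We prove a guarantee that does not depend on $K$ or $d$, and show that it is optimal for small $\gamma$. It is expressed by the curve

$$\Phi(\ell)=\min_{0\le c\le1}\Big\{(1-c)^2+\big(\tfrac52c-c^2\big)\ell\Big\}=\begin{cases}\dfrac{3\ell}{2}-\dfrac{\ell^2}{16(1-\ell)},&0\le\ell\le4/5,\\[2mm]1,&\ell\ge4/5.\end{cases} \tag{2}$$

The first expression shows that $\Phi$ is concave, nondecreasing and $3/2$-Lipschitz. Taking $c=1$ and $c=1/2$ gives $\Phi(\ell)\le\min\{3\ell/2,\ell+1/4\}$. Also $\Phi(\ell)\ge\ell$ on $[0,1]$, and $\Phi(2/3)=11/12$.

In the penalized case, with $k$, $\gamma$ and the mixing rate fixed, empirical minimizers of all sizes $K\ge k$ have expected test loss at most $\Phi(L_k^*)+o(1)$. High-dimensional, finitely dependent sequences attain this curve to within $4\gamma$, even for $k=1$. Thus the harm predicted in [1] is real, but it is limited. The statement has the form of the Cover–Hart inequality for the nearest neighbor rule [10], and describes what is now called tempered overfitting [11].

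The upper bound uses Maurey's sampling argument [12] and the removal of rarely used atoms, a device that also appears in [8]. The main lower bound must control every atom of a global minimizer, since one well-placed atom would remove the harm. Analyses of local minima, such as [13], do not provide this, and we construct a global certificate from Lasso duality.

## 2. Preliminaries

Put $\tau=\gamma/2$ and $R=1/\gamma$. Comparison with the zero code shows that $0\le f_D(x)\le\|x\|^2$ and that optimal codes satisfy $\|y\|_1\le R$. We write $P$ for the law of $x_1$, $P_n$ for the empirical measure, and $Pg=\int g\,dP$.

### 2.1. β-mixing sequence

**Definition 1** The β-mixing coefficients of a stationary sequence are

$$\beta(b)=\sup_{j\ge1}E\sup_{A\in\sigma(x_{j+b},x_{j+b+1},\dots)}\big|\Pr(A\mid x_1,\dots,x_j)-\Pr(A)\big|.$$

The sequence is *β-mixing* if $\beta(b)\to0$. It is *finitely dependent* if $\beta(b_0)=0$ for some $b_0$.

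### 2.2. Blocking technique

We use the iterated form of Berbee's coupling lemma [14, 15]. It states that $x_i,x_{i+b},x_{i+2b},\dots$ can be coupled with independent variables of law $P$ so that each term differs from its partner with probability at most $\beta(b)$.

**Lemma 1** Let the functions of a class $\mathcal G$ take values in an interval of length $c$. Suppose that $E\sup_{g}(P_m-P)g\le A/\sqrt m$ for independent samples of every size $m$. Then the stationary sequence satisfies, for $1\le b\le n$,

$$E\sup_{g\in\mathcal G}(P_n-P)g\le A\sqrt{b/n}+c\,\beta(b).$$

*Proof.* Split $\{1,\dots,n\}$ into residue classes modulo $b$, of sizes $n_1,\dots,n_b$, and couple each class separately. The bound obtained is $n^{-1}\sum_j(A\sqrt{n_j}+cn_j\beta(b))$. Apply the Cauchy–Schwarz inequality. ∎

### 2.3. Bound of Rademacher complexity

The next lemma is the $K^2$ estimate of [3], with the penalty included. Let $g_D(x)=\|x\|^2-f_D(x)\in[0,1]$.

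**Lemma 2** For independent samples, $E\sup_{D\in\mathcal D_K}(P_m-P)g_D\le12R^2K^2/\sqrt m$.

*Proof.* Maurer's inequality [16] states that if $h$ is $\lambda$-Lipschitz on a Euclidean space, then

$$E\sup_F\sum_i\varepsilon_ih(F(x_i))\le\sqrt2\,\lambda\, E\sup_F\sum_{i,j}\varepsilon_{ij}F_j(x_i),$$

where the $\varepsilon$'s are independent uniform signs.

The function $g_D(x)$ is the maximum of $2\langle D^\top x,y\rangle-y^\top D^\top Dy-\gamma\|y\|_1$ over $\|y\|_1\le\min\{M,R\}$. It is therefore a $\sqrt2$-Lipschitz function of $F(x)=(2RD^\top x,\ R^2D^\top D)$. For this $F$, the expectation on the right is at most $(2RK+R^2K^2)\sqrt m$. Symmetrization contributes a factor $2/m$. ∎

### 2.4. Two inequalities for sparse codes

**Lemma 3** Let $x\in\mathbb B$, let $y$ be an optimal code in (1), and put $u=x-Dy$. Every feasible $y'$ satisfies

$$\|x-Dy'\|^2+\gamma\|y'\|_1\ge f_D(x)+\|Dy'-Dy\|^2. \tag{3}$$

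In particular,

$$\|u\|^2+\|Dy\|^2+\gamma\|y\|_1\le1,\qquad \gamma\|y\|_1\le2\langle u,Dy\rangle. \tag{4}$$

Moreover, every $p\in\mathbb R^d$ satisfies

$$f_D(x)\ge2\tau\langle p,x\rangle-\tau^2\|p\|^2-\big(\|D^\top p\|_\infty-1\big)_+. \tag{5}$$

*Proof.* Subtracting $\|Dy'-Dy\|^2$ from the objective leaves a convex function of $y'$ with the same directional derivatives at $y$. This function is minimized at $y$, which gives (3). Taking $y'=0$ gives (4). For (5), use $\|u\|^2\ge2\tau\langle p,u\rangle-\tau^2\|p\|^2$, together with $\langle p,Dy\rangle\le\|D^\top p\|_\infty\|y\|_1$ and $\gamma\|y\|_1\le1$. ∎

## 3. Main results

Call $D\in\mathcal D_K$ an *$\eta$-minimizer* if $L_n(D)\le\min_{\mathcal D_K}L_n+\eta$. The worst test loss among all sizes from $j$ upward is

$$\Lambda_j=\sup\{L(D):\ K\ge j,\ D\in\mathcal D_K\text{ is an }\eta\text{-minimizer}\}.$$

**Theorem 1** Let $k\ge1$ and $\gamma,\epsilon\in(0,1]$. There is a number $A\le(2k+1)^{C_0/(\gamma^2\epsilon)}$, with $C_0$ an absolute constant, such that the following holds for every $d$, every stationary sequence in $\mathbb B$, all $1\le b\le n$ and all $\eta\in[0,1]$. Put

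$$\mathcal E=\epsilon+3\sqrt\eta+A\sqrt{b/n}+7\beta(b).$$

(a) For every $M$, $\ E\Lambda_k\le\frac32L_k^*+\mathcal E$.

(b) In the penalized case, $\ E\Lambda_k\le\Phi(L_k^*)+\mathcal E$.

(c) If $M\ge1$, then $E\Lambda_n\le L_k^*+\gamma+\mathcal E$.

Suppose that $k$, $\gamma$ and a mixing rate are fixed and that $\eta\to0$. Taking $b=\lceil\sqrt n\rceil$ and letting $\epsilon\to0$ slowly gives $\mathcal E\to0$, uniformly in the dimension and the sequence.

**Theorem 2** Consider the penalized case with $0<\gamma\le1/5$. Let $5\gamma\le\ell\le1$ and $0<\delta<1$.

(a) There is an integer $b_0$ such that, for every sufficiently large $n$, there are a dimension $d$, a deterministic size $K<n$ and a stationary sequence in $\mathbb B$ with the following properties. First, $\beta(b_0)=0$ and $L_1^*\le\ell$. Second, with probability at least $1-\delta$, every exact minimizer $D\in\mathcal D_K$ of $L_n$ satisfies

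$$L(D)\ge\Phi(\ell)-4\gamma.$$

(b) Let $\bar\beta(1),\bar\beta(2),\dots$ be any positive numbers. There is $\alpha>0$, independent of $n$, such that (a) holds with $\beta(j)\le\bar\beta(j)$ for all $j$, and with the two loss bounds replaced by $L_1^*\le\alpha\ell$ and $L(D)\ge\alpha(\Phi(\ell)-4\gamma)$.

Letting $\gamma,\delta\to0$ in (a) shows that no smaller nondecreasing curve can replace $\Phi$ in Theorem 1 for all $\gamma$. Taking $\ell=\sqrt\gamma$ and $\gamma\le1/25$ in (b) gives a ratio of at least $3/2-5\sqrt\gamma$ between the two bounds. So the factor $3/2$ cannot be improved under any positive mixing rate, however fast.

**Theorem 3** Consider the penalized case with $\gamma$ and $\ell$ as in Theorem 2. There are sample sizes $n\to\infty$, dictionary sizes $K=o(n)$, tolerances $\eta\to0$ and distributions on unit balls of growing dimension with $L_1^*\le\ell$, for which the following holds. With probability tending to one over an independent sample, some $\eta$-minimizer $D\in\mathcal D_K$ satisfies $L(D)\ge\Phi(\ell)-4\gamma$.

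### 3.1. Proof of Theorem 1

Let $D^*\in\mathcal D_k$ attain $L_k^*$, and set

$$r=\lceil3R^2/\epsilon\rceil,\qquad J=(2k+1)^r,\qquad K_1=\lceil108RJ/\epsilon^2\rceil,\qquad \ell_n=L_n(D^*)+R^2/r.$$

**Step 1: a finite partition.** Put $t=\min\{M,R\}$. Let $\mathcal Z$ consist of the vectors $\frac tr\sum_{i\le r}Z_i$, where each $Z_i$ is zero or a signed atom of $D^*$. Then $|\mathcal Z|\le J$, and these vectors have norm at most $M$.

Let $y$ be an optimal code of $x$ for $D^*$. Draw the $Z_i$ independently, taking the $j$th atom with the sign of $y_j$ with probability $|y_j|/t$, and zero otherwise. The resulting vector has mean $D^*y$, variance at most $R^2/r$, and expected norm at most $\|y\|_1$. Hence there is a measurable map $z:\mathbb B\to\mathcal Z$ with

$$\|x-z(x)\|^2+\gamma\|z(x)\|\le f_{D^*}(x)+R^2/r. \tag{6}$$

Its level sets are called *cells*. They do not depend on the sample.

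**Step 2: a few more atoms do not help.** Let $D$ be an $\eta$-minimizer of size $K>K_1$, and let $D^+$ be obtained by appending any $J$ atoms. We claim that

$$L_n(D)\le L_n(D^+)+\zeta,\qquad\zeta=\min\{1,\ \eta+3RJ/K_1\}. \tag{7}$$

Take optimal codes for $D^+$ and delete the $J$ atoms with the smallest average absolute coefficient. If $t_i$ is the $\ell_1$ mass deleted from the $i$th code, then the average of the $t_i$ is at most $RJ/K$. The $i$th loss increases by at most $\min\{1,2t_i+t_i^2\}\le3t_i$. The remaining dictionary has $K$ atoms, so (7) follows.

**Step 3: averaging the codes in a cell.** Let $y_i$ be optimal codes for $D$, and put $u_i=x_i-Dy_i$. Regard $x,y,u,z$ as functions of the sample index. Write $\hat E$ for the sample average and $\|\cdot\|_n$ for the corresponding $L^2$ norm. A bar denotes the sample average within a cell. By (6),

$$V:=\|x-\bar x\|_n^2\le\hat E\big[\|x-z\|^2+\gamma\|z\|\big]\le\ell_n. \tag{8}$$

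Giving all signals in a cell the same code $c\bar y$, with $c\in[0,1]$, has empirical cost

$$T(c)=\hat E\big[\|x-cD\bar y\|^2+\gamma c\|\bar y\|_1\big].$$

The variance decomposition and the convexity of the $\ell_1$ norm give

$$T(1)\le V+\|\bar u\|_n^2+\gamma\hat E\|y\|_1=L_n(D)+V-\|u-\bar u\|_n^2. \tag{9}$$

*For part (a),* append the atoms $z/\|z\|$ for the nonzero $z\in\mathcal Z$. Let $x^+$ denote the optimal reconstruction from $D^+$. By (3), (7) and (8),

$$\|Dy-x^+\|_n^2\le\zeta,\qquad \ell_n\ge L_n(D^+)+\|z-x^+\|_n^2.$$

Centering within cells is a contraction and annihilates $z$. Therefore $\|z-x^+\|_n\ge\|Dy-D\bar y\|_n-\sqrt\zeta$. Since $\|Dy-D\bar y\|_n\le1$ by (4), we obtain

$$L_n(D)\le\ell_n-\|Dy-D\bar y\|_n^2+3\sqrt\zeta.$$

The vectors $u-\bar u$ and $Dy-D\bar y$ add up to $x-\bar x$, so their squared norms add up to at least $V/2$. Substituting in (9) gives

$$T(1)\le\ell_n+V/2+3\sqrt\zeta\le\tfrac32\ell_n+3\sqrt\zeta. \tag{10}$$

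*For part (b),* append instead the atom $\bar u/\|\bar u\|$ for each cell with $\|\bar u\|>\tau$. Giving it the coefficient $\|\bar u\|-\tau$ throughout the cell lowers the average loss there by $(\|\bar u\|-\tau)^2$. By (7), $\hat E(\|\bar u\|-\tau)_+^2\le\zeta$.

Put $G=\hat E(\|\bar x\|-\tau)_+^2\le1$. Since $D\bar y=\bar x-\bar u$, we have $\|D\bar y\|_n\ge\sqrt G-\sqrt\zeta$, and hence $\|D\bar y\|_n^2\ge G-2\sqrt\zeta$. Also $2\langle\bar x,z\rangle-\|z\|^2-\gamma\|z\|\le(\|\bar x\|-\tau)_+^2$, so (8) gives $G\ge\hat E\|x\|^2-\ell_n$.

By (4) and the inequality $2\langle v,v'\rangle\le\|v+v'\|^2/2$,

$$\gamma\hat E\|y\|_1\le2\hat E\langle\bar u,D\bar y\rangle+2\hat E\langle u-\bar u,Dy-D\bar y\rangle\le2\hat E\langle\bar u,D\bar y\rangle+V/2.$$

Expanding $T(c)$ now yields

$$\begin{aligned}T(c)&\le\hat E\|x\|^2-(2c-c^2)\|D\bar y\|_n^2+cV/2\\&\le(1-c)^2+\big(\tfrac52c-c^2\big)\ell_n+2\sqrt\zeta.\end{aligned}$$

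Thus

$$\min_cT(c)\le\Phi(\ell_n)+2\sqrt\zeta. \tag{11}$$

*For part (c),* let $D$ be an $\eta$-minimizer of any size $K\ge n$. The normalized training signals form a dictionary of empirical loss at most $\gamma$. Since (8) and (9) hold for every dictionary,

$$T(1)\le\ell_n+\gamma+\eta. \tag{12}$$

**Step 4: passing to the test loss.** Let $\mathcal G$ be the class of functions that equal $\langle v,x\rangle+v_0$ on each cell, with cell-dependent coefficients satisfying $\|v\|\le2$ and $|v_0|\le1$. Put

$$W=(P-P_n)\|x\|^2,\qquad U_2=\sup_{g\in\mathcal G}(P_n-P)g\ge0.$$

Use the feasible code $c\bar y$ on each occupied cell, and the zero code on the other cells. By (4), the cost of this rule is $\|x\|^2-g(x)$ for some $g\in\mathcal G$. Hence

$$L(D)\le T(c)+W+U_2. \tag{13}$$

Each $g\in\mathcal G$ is a linear functional, of norm at most $\sqrt{5J}$, of the vector that places $(x,1)$ in the block indexed by the cell of $x$. That vector has squared norm at most $2$. The hypothesis of Lemma 1 therefore holds with constant $\sqrt{10J}$, and

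$$EU_2\le\sqrt{10Jb/n}+6\beta(b).$$

**Step 5: the remaining sizes.** Put $U_1=\sup_{D\in\mathcal D_{K_1}}(P_n-P)g_D\ge0$. Padding with zero atoms shows that an $\eta$-minimizer of size $k\le K\le K_1$ satisfies

$$L(D)\le L_n(D^*)+\eta+W+U_1. \tag{14}$$

Lemmas 1 and 2 give $EU_1\le12R^2K_1^2\sqrt{b/n}+\beta(b)$.

Let $\Psi(\ell)=3\ell/2$ in case (a), and $\Psi=\Phi$ in case (b). Combining (10), (11), (13) and (14),

$$\Lambda_k\le\Psi(\ell_n)+3\sqrt\zeta+W+U_1+U_2.$$

We have $EW=0$ and $3\sqrt\zeta\le3\sqrt\eta+\epsilon/2$. Concavity and the Lipschitz bound give $E\Psi(\ell_n)\le\Psi(L_k^*)+\epsilon/2$. This proves (a) and (b) with $A=12R^2K_1^2+\sqrt{10J}$, which has the stated size. Part (c) follows from (12) and (13). ∎

### 3.2. The signals used in the lower bounds

Each signal will be the sum of a common component and a noise component. The learned atoms will fit the training noise, and each will carry only a small share of the common component. Adding these shares costs nothing extra on the training set, where the atoms are needed anyway. On a new signal, it is expensive.

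Fix $\gamma$ and $\ell$ as in Theorem 2, and define

$$\lambda=\ell-\gamma,\qquad a=\sqrt{1-\lambda},\qquad s=\lfloor\lambda/\gamma^2\rfloor,$$

$$w=\frac{a}{\tau(s+1)},\qquad\rho=\sqrt{1-w^2},\qquad\sigma=\gamma\rho\sqrt s.$$

Since $\lambda\ge4\gamma$,

$$s\ge20,\qquad0<w\le\frac{2\gamma}{\lambda}\le\frac12,\qquad0\le\lambda-\sigma^2\le\gamma^2+\lambda w^2\le1.2\gamma.$$

Fix a unit vector $e_0$. For a unit vector $\xi\perp e_0$, put

$$x(\xi)=ae_0+\sigma\xi\in\mathbb B,\qquad p(\xi)=we_0+\rho\sqrt s\,\xi.$$

Then $\|p(\xi)\|^2\le s$ and

$$x(\xi)=\tau p(\xi)+\tau s\big(we_0+\rho\xi/\sqrt s\big). \tag{15}$$

The vector in parentheses has inner product $1$ with $p(\xi)$. Consequently

$$f_0:=\tau^2\|p(\xi)\|^2+\gamma\tau s=2\tau\langle p(\xi),x(\xi)\rangle-\tau^2\|p(\xi)\|^2. \tag{16}$$

This number does not depend on $\xi$ and is at most $1$.

**Lemma 4** The single atom $e_0$ has loss at most $\ell-2\gamma^2$ on $x(\xi)$. On the other hand, suppose that every atom $v$ of $D$ satisfies $|\langle v,e_0\rangle|\le w+\epsilon_1$ and $|\langle v,\xi\rangle|\le\epsilon_2$, where $\epsilon_1,\epsilon_2\ge0$. Then

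$$f_D(x(\xi))\ge\Phi(\ell)-2.7\gamma-(\epsilon_1+\sigma\epsilon_2)/\tau.$$

*Proof.* The coefficient $a$ on $e_0$ costs $\sigma^2+\gamma a\le\lambda+\gamma(1-\lambda/2)\le\ell-2\gamma^2$.

For the second claim, apply (5) with $\tau p=\min\{a,\tau/w\}e_0+\sigma\xi$. This gives

$$f_D(x(\xi))\ge a^2+\sigma^2-(a-\tau/w)_+^2-(\epsilon_1+\sigma\epsilon_2)/\tau.$$

We have $a^2+\sigma^2\ge1-1.2\gamma$ and $\tau/w\ge\lambda/(4a)$. Finally, $1-(a-\lambda/(4a))_+^2=\Phi(\lambda)\ge\Phi(\ell)-1.5\gamma$. ∎

### 3.3. Proof of Theorem 2

In this proof, $C$ denotes constants that depend only on $\gamma$ and $\ell$.

**Step 1: patterns and a certificate.** Let $q$ be a large fourth power. For each *label* $\omega\in\{1,\dots,n^3\}$, take vectors $o_\omega$ and $e_{\omega,j,i}$, where $j\le s$ and $i\le q$. Together with $e_0$, all these vectors form an orthonormal basis of $\mathbb R^d$. Put

$$H_{\omega,j}=\{\pm e_{\omega,j,i}:i\le q\},\qquad H_\omega=\bigcup_jH_{\omega,j},$$

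and let $P_\omega$ be the orthogonal projection onto the span of $H_\omega$.

A *pattern* with label $\omega$ is a tuple $g\in\prod_jH_{\omega,j}$. There are $N_0=(2q)^s$ of them. Write $x_g$ and $p_g$ for $x(\xi)$ and $p(\xi)$ with $\xi=s^{-1/2}\sum_jg_j$. The *ideal atoms* are the unit vectors $\phi_h=we_0+\rho h$, for $h\in\bigcup_\omega H_\omega$. They satisfy

$$x_g=\tau p_g+\tau\sum_j\phi_{g_j},\qquad|\langle\phi_h,p_g\rangle|\le1-2w^2\quad\text{if }h\notin\{g_1,\dots,g_s\}. \tag{17}$$

A dictionary containing the $\phi_{g_j}$ thus has loss at most $f_0$ on $x_g$.

Fix a nonempty set $\Omega$ of labels and a dictionary $D$. Put $H=\bigcup_{\omega\in\Omega}H_\omega$ and $\Delta_0=w^4/(2s)$. For each atom $v$, choose $h(v)\in H$ maximizing $|\langle v,\phi_h\rangle|$, and change the sign of $v$ if needed to make this inner product nonnegative. Define $\Delta(v)=1-\langle v,\phi_{h(v)}\rangle$, so that

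$$\|v-\phi_{h(v)}\|^2\le2\Delta(v).$$

Call $v$ *near* if $\Delta(v)<\Delta_0$. For each $h\in H$, among the near atoms with $h(v)=h$, choose one with the smallest $\Delta(v)$. Call it the *principal* atom $v_h$, and put $\Delta_h=\Delta(v_h)$. If there is no such atom, put $\Delta_h=\Delta_0$. Atoms that are not principal are *spare*.

**Lemma 5** Let $q$ be sufficiently large in terms of $\gamma$ and $\ell$. For every $D$ and $\omega\in\Omega$, a uniformly random pattern $g$ with label $\omega$ satisfies

$$Ef_D(x_g)\ge f_0+\frac{\tau^2}{2}q^{-9/8}\sum_{h\in H_\omega}\Delta_h-Cq^{-3/2}\sum_{v\ \mathrm{spare}}\|P_\omega v\|^2.$$

*Proof.* Put $\kappa=q^{-1/8}\le1/2$ and $Z_j(v)=\rho\sum_{i\ne j}\langle v,g_i\rangle$, so that

$$\langle v,p_g\rangle=\langle v,\phi_{g_j}\rangle+Z_j(v).$$

The $g_i$ are independent and centered, and they lie in orthogonal subspaces. If $h(v)\in H_{\omega,j}$, then $Z_j(v)=Z_j(v-\phi_{h(v)})$. This variable is independent of $g_j$, has mean zero, and has variance at most $2\Delta(v)/q$.

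Define

$$t_j=\kappa\Delta_{g_j}-Z_j(v_{g_j}),\qquad t=\rho^{-1}\sum_jt_jg_j,$$

where the second term of $t_j$ is omitted if $g_j$ has no principal atom. Then $\langle t,\phi_{g_j}\rangle=t_j$. With $S=\frac1{2q}\sum_{h\in H_\omega}\Delta_h$, we have

$$E\sum_jt_j=\kappa S,\qquad E\|t\|^2\le\rho^{-2}(\kappa^2+2/q)S\le C\kappa^2S. \tag{18}$$

Apply (5) with $p=p_g+t$. By (16) and (17),

$$f_D(x_g)\ge f_0+2\tau^2\sum_jt_j-\tau^2\|t\|^2-\Gamma,\qquad\Gamma=\max_v\big(|\langle v,p_g+t\rangle|-1\big)_+. \tag{19}$$

If $\|t\|>\Delta_0/2$, then $\Gamma\le\sqrt s+\|t\|\le C\|t\|^2$. Suppose now that $\|t\|\le\Delta_0/2$. There are three kinds of atoms.

*(i) Near atoms with $h(v)\notin\{g_1,\dots,g_s\}$.* By (17),

$$|\langle v,p_g+t\rangle|\le1-2w^2+\sqrt{2\Delta_0s}+\Delta_0/2\le1.$$

These atoms contribute nothing to $\Gamma$.

*(ii) Near atoms with $h(v)=g_j$.* The inner product is at least $1-\sqrt{2\Delta_0s}-\Delta_0/2>0$. Since $\Delta_{g_j}\le\Delta(v)$,

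$$\begin{aligned}\langle v,p_g+t\rangle&=1-\Delta(v)+Z_j(v)+t_j+\langle v-\phi_{g_j},t\rangle\\&\le1+Z_j(v)-Z_j(v_{g_j})-\Delta(v)/2+\sqrt{2\Delta(v)}\,\|t\|\\&\le1+Z_j(v)-Z_j(v_{g_j})+\|t\|^2.\end{aligned}$$

For a principal atom, the two $Z_j$ terms cancel. For a near spare atom with $h(v)\in H_{\omega,j}$,

$$E\big[\mathbf 1\{g_j=h(v)\}\,|Z_j(v)-Z_j(v_{h(v)})|\big]\le\frac1{2q}\cdot2\sqrt{2/q}\le Cq^{-3/2}\|P_\omega v\|^2,$$

because $\|P_\omega v\|\ge\rho-\sqrt{2\Delta_0}\ge1/2$.

*(iii) Atoms that are not near.* These are spare, and $|\langle v,\phi_{g_j}\rangle|\le1-\Delta_0$ for every $j$. A positive contribution to $\Gamma$ requires $|Z_j(v)|>\Delta_0/2$ for every $j$. This forces $|\langle v,g_i\rangle|>\Delta_0/(2s)$ for at least two indices $i$. By independence and Chebyshev's inequality, the probability of that event is at most

$$\Big(\frac{4s^2\|P_\omega v\|^2}{\Delta_0^2q}\Big)^2\le Cq^{-2}\|P_\omega v\|^2.$$

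The contribution itself is at most $\sqrt s$.

Altogether,

$$E\Gamma\le CE\|t\|^2+Cq^{-3/2}\sum_{v\ \mathrm{spare}}\|P_\omega v\|^2.$$

Insert this and (18) into (19). The coefficient of $S$ is $2\tau^2\kappa-C\kappa^2$, which is at least $\tau^2\kappa$ for large $q$. ∎

**Step 2: the stationary sequence.** Let $m$ be a large multiple of $N_0$. Put $m'=mq^{-5/4}$, which is an integer, and $N=m+m'$. An *episode* with label $\omega$ consists of two parts:

- a *pattern part* of length $m$, which repeats a fixed list of all $N_0$ signals $x_g$ with that label;
- a *buffer* of $m'$ copies of the signal $\gamma o_\omega$.

The buffers will absorb any atoms left over because the number of episodes is random.

Mark each integer independently with probability $p_0$, and give each integer an independent uniform label. Fix an integer $N_1\ge1$. An episode starts at time $t$, with the label of $t$, if the last mark before time $t+N$ is at one of the times

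$$t,\ t-N,\ \dots,\ t-(N_1-1)N.$$

Two starts less than $N$ apart would have the same last mark and would be congruent modulo $N$. So episodes do not overlap. Set $x_t=0$ outside the episodes.

The sequence is stationary. The signal $x_t$ depends only on marks and labels at times in $(t-N_1N,\ t+N)$, so $\beta(b_0)=0$ for $b_0=(N_1+1)N$. The probability of a start at a given time is

$$\nu=\sum_{j=1}^{N_1}p_0(1-p_0)^{jN-1}\le1/N.$$

Put $\alpha=m\nu$, the probability that $x_1$ is a pattern signal. Buffer signals have probability $\alpha q^{-5/4}$ and loss at most $\gamma^2$. Lemma 4 therefore gives

$$L_1^*\le\alpha\ell. \tag{20}$$

We will choose $q$ first, then $m$, then $p_0$ and $N_1$. None of them depends on $n$. Set

$$K=\lfloor(2sq+\tfrac12)\nu n\rfloor<n.$$

Let $B$ count the episodes whose pattern part meets $[1,n]$, and let $B'$ count the episodes contained in $[1,n]$. For large $n$, the following three events hold together with probability at least $1-\delta$.

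1. The episodes meeting $[1,n]$ have distinct labels.
2. Every pattern part meeting $[1,n]$ has at least $\delta m/4$ signals there.
3. We have $B\ge1$ and $2sqB\le K\le2sqB+B'$.

Indeed, the first fails with probability $O(1/n)$. The second fails only if an episode starts at one of at most $\delta m/2$ specified times, which has probability at most $\delta/2$. The third holds with probability tending to one, because $B/n$ and $B'/n$ converge to $\nu$ in probability.

**Step 3: the structure of every minimizer.** Assume these three events. Let $\Omega$ be the set of labels of the $B$ pattern parts, so that $|H|=2sqB$. Let $F_0$ be $f_0$ times the number of pattern signals in the sample, plus $\gamma^2$ times the number of buffer signals.

Form $D_0\in\mathcal D_K$ from the ideal atoms $\phi_h$, $h\in H$, and from $K-|H|$ vectors $o_\omega$ belonging to complete episodes. The atom $o_\omega$ reduces the loss of $\gamma o_\omega$ from $\gamma^2$ to $\gamma^2-\tau^2$. Hence

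$$nL_n(D_0)\le F_0-m'\tau^2(K-|H|). \tag{21}$$

For an arbitrary $D\in\mathcal D_K$, we claim that

$$f_D(\gamma o_\omega)\ge\gamma^2-\tau^2\sum_v\langle v,o_\omega\rangle^2. \tag{22}$$

To see this, put $c=\max_v|\langle v,o_\omega\rangle|$. If $c\le1/2$, apply (5) with $p=2o_\omega$. Otherwise apply it with $p=o_\omega/c$, obtaining the lower bound $\gamma^2-\tau^2(2-1/c)^2$, and use $0\le2-1/c\le c$.

Let $Q$ be the projection onto the span of all the $o_\omega$, and put $W(v)=1-\|Qv\|^2$. Then

$$W(v)\ge\|(I-Q)v\|^2\ge\sum_\omega\|P_\omega v\|^2.$$

A principal atom has $W(v_h)\ge(1-\Delta_h)^2\ge1-\Delta_h/\Delta_0$. The last expression vanishes when $h$ has no principal atom. Therefore

$$\sum_v\|Qv\|^2\le K-|H|+\frac1{\Delta_0}\sum_{h\in H}\Delta_h-\sum_{v\ \mathrm{spare}}W(v). \tag{23}$$

All but at most $2N_0$ pattern signals in the sample belong to complete lists. If $m\ge8N_0/\delta$, then each label in $\Omega$ has between $\delta m/8$ and $m$ signals in complete lists. Apply Lemma 5 to those lists, the bound $f_D\ge f_0-1$ to the other pattern signals, and (22) and (23) to the buffers. Subtracting (21) gives

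$$\begin{aligned}nL_n(D)-nL_n(D_0)\ge{}&-2N_0+m\tau^2\Big(\frac{\delta}{16}q^{-9/8}-\frac1{\Delta_0}q^{-5/4}\Big)\sum_{h\in H}\Delta_h\\&+m\big(\tau^2q^{-5/4}-Cq^{-3/2}\big)\sum_{v\ \mathrm{spare}}W(v).\end{aligned}$$

Choose $q$ so large that the coefficients of both sums are at least $m\tau^2q^{-5/4}/2$, and that $q^{-5/4}\le\gamma/4$. Then choose $m$ so large that every exact minimizer satisfies

$$\sum_{h\in H}\Delta_h+\sum_{v\ \mathrm{spare}}W(v)\le\frac{4N_0q^{5/4}}{\tau^2m}\le\frac{\gamma^4}{800}. \tag{24}$$

Thus every atom is within $\gamma^2/20$ of some $\pm\phi_h$ with $h\in H$, or of the range of $Q$.

**Step 4: the test loss and the mixing coefficients.** For a pattern signal whose label lies outside $\Omega$, Lemma 4 applies with $\epsilon_1=\epsilon_2=\gamma^2/20$. Its loss is at least $\Phi(\ell)-3\gamma$. These signals have total probability $\alpha(1-B/n^3)$, so for large $n$,

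$$L(D)\ge\alpha\big(\Phi(\ell)-3.5\gamma\big). \tag{25}$$

For part (a), observe that as $N_1\to\infty$,

$$N\nu\to\frac{Np_0(1-p_0)^{N-1}}{1-(1-p_0)^N}\ge(1-p_0)^{N-1}.$$

Choose $p_0$ small and then $N_1$ large, so that $N\nu\ge1-\gamma/4$. Then $\alpha\ge1-\gamma/2$, and (20) and (25) prove (a).

For part (b), take $N_1=1$, so that episodes start only at marked times. The past and the future at any given time depend on fewer than $2N$ common marks and labels. Resampling these produces a copy of the future that is independent of the past. It agrees with the original unless one of the common times is marked in either copy. Hence $\beta(j)\le4Np_0$ for all $j$, and $\beta(j)=0$ for $j\ge2N$. Choose $p_0>0$ with $4Np_0\le\min_{j<2N}\bar\beta(j)$. Now (20) and (25) prove (b). ∎

### 3.4. Proof of Theorem 3

Let $\pi_r$ be the probability that a Poisson variable of mean one is at least $r$. Termwise comparison gives $\pi_{r+1}\le\pi_r/(r+1)$. Put

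$$m=\lceil\sqrt r/\pi_r\rceil,\qquad n=q^{m-1},\qquad K=\lceil nr^{-1/4}\rceil.$$

We let $r\to\infty$, choosing the integer $q$ sufficiently large for each $r$.

Take orthonormal vectors $\psi_*,e_1,\dots,e_q$, and put $\psi_i=s^{-1/2}\psi_*+(1-1/s)^{1/2}e_i$. To a word $\mathbf i\in\{*,1,\dots,q\}^m$ associate the unit vector

$$\xi_{\mathbf i}=\psi_{i_1}\otimes\cdots\otimes\psi_{i_m}.$$

Adjoin $e_0$ orthogonally to this tensor space. Words without a star are *points* of the grid $\{1,\dots,q\}^m$. Words with one star are identified with axis-parallel *lines*. All inner products between the $\xi_{\mathbf i}$ are positive, and those we need are as follows.

| Pair | Inner product |
|---|---|
| Two distinct points | at most $1/s$ |
| A point and a line through it | $s^{-1/2}$ |
| A point and a line missing it | at most $s^{-3/2}$ |
| Two distinct lines through a point | $1/s$ |

The signals are $x(\xi_{\mathbf i})$ for independent uniform points $\mathbf i$. Lemma 4 gives $L_1^*\le\ell$.

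**The dictionary.** There are $mn$ lines, each of probability $1/n$. Call a line *heavy* if it contains more than $r$ training points, counted with multiplicity. For large $q$, the expected number of heavy lines is at most $2mn\pi_{r+1}=O(n/\sqrt r)$. With probability tending to one, there are therefore at most $K$. Let $D$ have the atom $we_0+\rho\xi_{\mathbf j}$ for each heavy line $\mathbf j$, padded with zero atoms.

**Its training loss.** Condition on one training point and let $q\to\infty$. The probability that this point is repeated tends to zero. The numbers of other training points on the $m$ lines through it converge to independent Poisson variables of mean one. The number of heavy lines through it thus converges in law to a binomial variable of mean $m\pi_r\ge\sqrt r$. By Chebyshev's and Markov's inequalities, with probability tending to one, all but $o(n)$ training points are unrepeated and lie on at least $\sqrt r/2$ heavy lines.

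For the lines $\mathbf j$ through a point $\mathbf i$, the vectors $\xi_{\mathbf j}-s^{-1/2}\xi_{\mathbf i}$ are orthogonal and have norm at most one. The average of the atoms of the heavy lines through such a training point is therefore $we_0+\rho\xi_{\mathbf i}/\sqrt s+o(1)$. Spread the coefficient mass $\tau s$ equally over these atoms. By (15) and (16), this shows that $L_n(D)\le f_0+o(1)$.

**Near-optimality.** For distinct points, the vectors $p(\xi_{\mathbf i})$ have inner products in $[0,1]$. Suppose that an atom $v$ satisfies $|\langle v,p(\xi_{\mathbf i})\rangle|>1+\epsilon$ at $j$ distinct points. Summing these vectors with suitable signs gives $j^2(1+\epsilon)^2\le js+j^2$, so $j\le s/(2\epsilon)$.

By (5) and (16), any dictionary in $\mathcal D_K$ has loss at least $f_0-\epsilon$ on all but $Ks/(2\epsilon)+o(n)$ training signals. Taking $\epsilon=r^{-1/8}$ gives $\min_{\mathcal D_K}L_n\ge f_0-o(1)$. Hence, for a suitable deterministic $\eta\to0$, the dictionary $D$ is an $\eta$-minimizer with probability tending to one.

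**Its test loss.** The heavy lines have total probability at most $K/n=o(1)$. At every other point, Lemma 4 applies with $\epsilon_1=0$ and $\epsilon_2=s^{-3/2}$. Since $s\ge4/\gamma-1$, we have $\sigma\epsilon_2/\tau\le2/s\le0.6\gamma$. Thus $L(D)\ge\Phi(\ell)-3.3\gamma-o(1)$. ∎

**Remark 1** The test loss need not be monotone in the size of the dictionary. Take $\ell=2/3$ and small $\gamma$ in Theorem 2(a). On the same sequence, exact minimizers behave as follows.

| Size | Test loss | Source |
|---|---|---|
| $K=1$ | at most $2/3+o(1)$ in expectation | the argument for (14) |
| the size in Theorem 2 | at least $11/12-4\gamma$ with probability at least $1-\delta$ | Theorem 2(a) |
| every $K\ge n$ | at most $2/3+\gamma+o(1)$ in expectation | Theorem 1(c) |

This is a peak at intermediate size, as in the double descent curves of [17].

**Remark 2** The term $\gamma$ in Theorem 1(c) is sharp to first order, even for independent data. In the penalized case, put $a=\tau^{1/3}$ and $x=ae_0+\sqrt{1-a^2}\,e_i$. Here $e_0,\dots,e_{n^3}$ are orthonormal, and $i$ is uniform on $\{1,\dots,n^3\}$.

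A unit signal attains its least possible loss only when it is itself an atom, up to sign. So when $K=n$ and the training signals are distinct, every minimizer consists of these signals, up to sign. On an unseen signal, (5) with $\tau p=a^2e_0+\sqrt{1-a^2}\,e_i$ gives a loss of at least $1-(a-a^2)^2$. Since $L_1^*\le1-(a-a^3)^2$, the excess loss is at least $\gamma-3\tau^{4/3}-o(1)$.

**Remark 3** The dimension must grow in these examples. The functions $g_D$ are bounded and $2$-Lipschitz on $\mathbb B$, whatever the value of $K$. For fixed $d$ and a fixed mixing rate, they therefore obey a uniform law of large numbers, and oversizing causes no asymptotic loss. Note also that Theorems 2 and 3 concern minimizers of (1) at a given size. They are not lower bounds for all algorithms, since an algorithm may choose to use fewer atoms.

## 4. Conclusion

For penalized dictionary learning on bounded stationary mixing data, the dependence on $K$ can be removed from the test loss guarantee. The price is that the best loss $\ell$ with a fixed number of atoms is replaced by $\Phi(\ell)$, together with an error term that vanishes uniformly in the dimension. As $\gamma\to0$, this price is exact, and finitely dependent data force every minimizer of a suitable size to pay it.

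Three questions are not settled here. For fixed $\gamma$, our bounds leave a gap of $4\gamma$. We have not optimized the constant $A$ in Theorem 1. Finally, on independent data we attain the curve only with near-minimizers, and we do not know whether exact minimizers can attain it.
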